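# The De Giorgi–Nash problem for the bidomain system: A sharp threshold for the regularity of the transmembrane potential

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

This work asks whether a bounded extracellular stimulus generates a bounded transmembrane potential in the bidomain model of cardiac tissue. We adopt the setting of [Kunisch/Wagner 13], where $\Omega\subset\mathbb R^3$ is a bounded Lipschitz domain and the conductivity tensors $M_i$, $M_e$ are uniformly elliptic but merely measurable. With the intracellular stimulus set to zero, the system reads

$$\partial_t\Phi_{tr}+I_{ion}(\Phi_{tr},W)-\operatorname{div}(M_i\nabla\Phi_i)=0\quad\text{in }\Omega\times(0,T);\tag{1.1}$$

$$\partial_t\Phi_{tr}+I_{ion}(\Phi_{tr},W)+\operatorname{div}(M_e\nabla\Phi_e)=-I_e\quad\text{in }\Omega\times(0,T);\tag{1.2}$$

$$\partial_tW+G(\Phi_{tr},W)=0\quad\text{in }\Omega\times(0,T);\tag{1.3}$$

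$$\mathfrak n\cdot M_i\nabla\Phi_i=\mathfrak n\cdot M_e\nabla\Phi_e=0\ \text{ on }\partial\Omega\times(0,T);\qquad\Phi_{tr}(0)=\Phi_0,\quad W(0)=W_0.\tag{1.4}$$

Here $\Phi_{tr}=\Phi_i-\Phi_e$ is the difference of the intra- and extracellular potentials, and $W$ is a gating variable. The functions $I_{ion}$ and $G$ are given by one of the three cubic models in Subsection 2.a). Kunisch and Wagner study control problems of which the following is the prototype:

$$\text{(P)}\qquad\frac12\int_0^T\!\!\int_\Omega(\Phi_{tr}-\Phi_d)^2\,dx\,dt+\frac\mu2\int_0^T\!\!\int_\Omega I_e^2\,dx\,dt\longrightarrow\inf!\tag{1.5}$$

subject to (1.1) – (1.4) and

$$I_e\in\mathcal C=\{\,QI\mid I=0\text{ outside }\Omega_{con}\times[0,T],\ |I|\le R\,\}.\tag{1.6}$$

The operator $Q$ subtracts, on the subdomain $\Omega_{con}$, the spatial mean over $\Omega_{con}$. The bound $R$ is meant to protect the tissue, so one would like to know whether it limits the voltage across the cell membranes.

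There are good reasons to expect this. For the monodomain approximation, the De Giorgi–Nash theory gives Hölder continuity of $\Phi_{tr}$. In the full system, both elliptic operators are scalar, with real and time-independent coefficients. For uniformly parabolic systems with time-independent coefficients, elliptic Hölder estimates imply parabolic ones, see [Auscher 96] and [Kim 08]. The bidomain system is degenerate, however: as Kunisch and Wagner point out, it does not smooth $\Phi_e$ in time. We show that the De Giorgi–Nash theorem fails for it, and we determine exactly what remains true.

Let $L^2_0(\Omega)$ consist of the $L^2$-functions with mean zero, and put

$$\mathcal S^0=L^\infty[(0,T),L^2_0(\Omega)],\qquad\mathcal S^\beta=C^\beta[[0,T],L^2_0(\Omega)]\quad(0<\beta\le1).$$

Our main result is the following *characterization* (Theorems 3.1. and 4.1.). *Let $0\le\beta\le1$ and $1\le q\le\infty$. The implication*

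$$I_e\in\mathcal S^\beta\ \Longrightarrow\ \Phi_{tr}\in L^\infty[(\tau,T),L^q(\Omega)]\quad\forall\,\tau\in(0,T)$$

*holds for all measurable, symmetric, uniformly elliptic conductivities and all $\Phi_0\in L^2(\Omega)$, $W_0\in L^4(\Omega)$ if and only if*

$$\beta+\frac3{2q}\ \ge\ \beta_*=\frac{2-\sqrt2}{8}.\tag{1.7}$$

Three cases deserve mention.

1) Stimuli in $\mathcal S^{\beta_*}$ generate transmembrane potentials which are Hölder continuous for $t>0$, up to the boundary. No smaller exponent guarantees even boundedness.

2) The controls in $\mathcal C$ generate potentials which are bounded in $L^{12+6\sqrt2}(\Omega)$ for $t\ge\tau$. No larger exponent works for all conductivities.

3) For certain scalar conductivities which are smooth except at one point, switching on a smooth direct current of arbitrarily small amplitude makes $\Phi_{tr}$ unbounded.

The minimizers of (P) do not show this behaviour. If $\mu>0$, $\Phi_0\in W^{1,2}(\Omega)$ and $\Phi_d\in L^\infty[(0,T),L^2(\Omega)]$, their transmembrane potentials are Hölder continuous for $t>0$ (Theorem 5.1.).

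The proofs work in the frequency domain and are guided by the following picture. At frequency $|\lambda|$, heterogeneities of size $|\lambda|^{-1/2}$ drive capacitive currents through the membranes. On larger scales, the tissue then acts as a conductor whose conductivity is complex, with argument between $0$ and $\pi/2$. The exponent belonging to this quarter plane is given by $1-2/p_*=\cos(\pi/4)$, that is,

$$p_*=4+2\sqrt2,\qquad\beta_*=1/(2p_*).$$

For the sufficiency of (1.7), we test the equations with rotated powers of the potentials. This idea comes from the theory of $L^p$-dissipativity and $p$-ellipticity in [Cialdea/Maz'ya 05], [Carbonaro/Dragičević 20] and [Dindoš/Pipher 19]; for the subsequent gain of a Sobolev exponent, cf. [Egert 20]. To include equality in (1.7), we add a term which couples the two potentials.

For the necessity, we construct an amplifier from nested, twisted shells. It is a continuous relative of the passive RC networks with gain greater than one in [Epstein 51]. We prescribe a solution and then solve for the coefficients, as in the counterexamples for complex equations in [Frehse 08] and [Mooney 18]; see also [Auscher/Egert/Kosmala 26]. In our case the coefficients have to be real, and the phase shift must be produced by the membrane.

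In the literature, pointwise and $L^q$-estimates for the bidomain system have been obtained for regular conductivities and boundaries, with a compatibility condition between $M_i$ and $M_e$ on $\partial\Omega$. We mention [Veneroni 09], [Giga/Kajiwara 18] and [Hieber/Prüss 20]. For measurable conductivities, weak solutions were constructed in [Bourgault/Coudière/Pierre 09]. Their further regularity was the delicate point in the series of Kunisch and Wagner. Its last part [Kunisch/Wagner 14] corrects earlier claims and arrives at $\Phi_{tr}\in L^4[(0,T),W^{1,2}(\Omega)]$. We know of no earlier pointwise bound, and of no counterexample, in this generality.

Section 2 collects the facts about weak solutions and introduces the transfer operator. Sections 3 and 4 prove the sufficiency and the necessity of (1.7). Section 5 returns to the control problem.

**Notations.**

We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, $V=W^{1,2}(\Omega)$, $C^\alpha=C^\alpha(\overline\Omega)$ and $\Omega_T=\Omega\times(0,T)$. The index $j$ runs through $\{i,e\}$, while $\mathrm i$ is the imaginary unit. In the frequency domain, functions are complex-valued. The product $X\cdot Y$ in $\mathbb C^3$ is bilinear. The constants $C,c>0$ may change from line to line.

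## 2. Weak solutions and the transfer operator.

### a) Assumptions; weak solutions.

**Assumptions 2.1. (Data)**

1) *$\Omega\subset\mathbb R^3$ is a bounded Lipschitz domain.*

2) *$M_i$, $M_e$ are measurable, real, symmetric matrix functions on $\Omega$ with eigenvalues in $[\mu_1,\mu_2]\subset(0,\infty)$.*

3) *$\Phi_0\in L^2(\Omega)$ and $W_0\in L^4(\Omega)$.*

4) *With $0<a<1$ and $b,\kappa,\varepsilon>0$, we use the Rogers-McCulloch, the FitzHugh-Nagumo (where $b=1$) or the linearized Aliev-Panfilov model. These are, respectively,*

$$\begin{aligned}
I_{ion}&=b\varphi(\varphi-a)(\varphi-1)+\varphi w,&G&=\varepsilon w-\varepsilon\kappa\varphi;\\
I_{ion}&=b\varphi(\varphi-a)(\varphi-1)+w,&G&=\varepsilon w-\varepsilon\kappa\varphi;\\
I_{ion}&=b\varphi(\varphi-a)(\varphi-1)+\varphi w,&G&=\varepsilon w-\varepsilon\kappa\big((a+1)\varphi-\varphi^2\big).
\end{aligned}$$

A weak solution consists of functions

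$$\Phi_{tr}\in C^0[[0,T],L^2]\cap L^2[(0,T),V]\cap L^4(\Omega_T),\quad\Phi_e\in L^2[(0,T),V\cap L^2_0],\quad W\in C^0[[0,T],L^2]$$

which satisfy (1.3), the initial conditions and, with $\Phi_i=\Phi_{tr}+\Phi_e$,

$$\langle\partial_t\Phi_{tr}+I_{ion},\psi_i-\psi_e\rangle+\sum_j\int_\Omega M_j\nabla\Phi_j\cdot\nabla\psi_j\,dx=\int_\Omega I_e\psi_e\,dx\quad\forall\,\psi_i,\psi_e\in V.\tag{2.1}$$

**Theorem 2.2. (Existence, uniqueness and stability)** ([Kunisch/Wagner 14], Theorems 1.2. and 1.4.) *Under Assumptions 2.1., every $I_e\in L^2[(0,T),L^2_0]$ gives rise to exactly one weak solution. On bounded sets, the map $I_e\mapsto(\Phi_{tr},W)$ is Lipschitz into $\big(C^0[[0,T],L^2]\cap L^2[(0,T),V]\big)\times C^0[[0,T],L^2]$.*

### b) The reduced equation and the transfer operator.

For $v\in V$, define $Ev\in V\cap L^2_0$ by

$$\int_\Omega(M_i+M_e)\nabla Ev\cdot\nabla\psi\,dx=-\int_\Omega M_i\nabla v\cdot\nabla\psi\,dx\quad\forall\,\psi\in V.$$

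The bidomain operator $A\colon V\to V^*$ and the operator $B\colon L^2_0\to V^*$ are given by

$$\langle Av,\psi\rangle=\int_\Omega\big(M_i\nabla(v+Ev)\cdot\nabla(\psi+E\psi)+M_e\nabla Ev\cdot\nabla E\psi\big)dx,\qquad\langle Bg,\psi\rangle=\int_\Omega g\,E\psi\,dx.$$

The form of $A$ is symmetric and comparable to $\|\nabla v\|_2^2$. Hence $A$ induces a nonnegative self-adjoint operator in $L^2$ with compact resolvent, whose kernel consists of the constants. Note that $\langle Bg,1\rangle=0$. Inserting $(\psi+E\psi,E\psi)$ into (2.1), we get

$$\partial_t\Phi_{tr}+A\Phi_{tr}+I_{ion}(\Phi_{tr},W)=BI_e.\tag{2.2}$$

The *linear response* to $I_e$ is the solution of $\partial_tz+Az=BI_e$, $z(0)=0$, namely

$$z(t)=\int_0^t\mathcal K(s)\,I_e(t-s)\,ds,\qquad\mathcal K(s)=e^{-sA}B.\tag{2.3}$$

For $\lambda\in\mathbb C\setminus(-\infty,0]$, consider on $V\times V$ the symmetric bilinear form

$$\mathfrak a_\lambda(u,\psi)=\sum_j\int_\Omega M_j\nabla u_j\cdot\nabla\psi_j\,dx+\lambda\int_\Omega(u_i-u_e)(\psi_i-\psi_e)\,dx.$$

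With $c$ depending only on $\mu_1$ and $\arg\lambda$, it satisfies

$$|\mathfrak a_\lambda(u,\bar u)|\ge c\Big(\sum_j\|\nabla u_j\|_2^2+|\lambda|\,\|u_i-u_e\|_2^2\Big).\tag{2.4}$$

By the Lax-Milgram lemma, every continuous linear functional which vanishes at $(1,1)$ equals $\mathfrak a_\lambda(u,\cdot)$ for exactly one $u$ with $u_e\in L^2_0$. In particular, for $g\in L^2_0$ we may solve

$$\mathfrak a_\lambda(u,\psi)=\int_\Omega g\,\psi_e\,dx\quad\forall\,\psi\in V\times V.\tag{2.5}$$

The *transfer operator* is $\mathcal T(\lambda)g=u_i-u_e$. As in (2.2), we find $\mathcal T(\lambda)=(\lambda+A)^{-1}B$. Thus $\mathcal T$ is the Laplace transform of $\mathcal K$, and it extends holomorphically to $\lambda=0$.

### c) Estimates for the scalar operators.

Let $A_j=-\operatorname{div}(M_j\nabla\,\cdot\,)$ with Neumann conditions. We use two classical facts, whose constants depend only on $\Omega$, $\mu_1$, $\mu_2$. The first is De Giorgi's theorem for the Neumann problem, see [Nittka 11]: for some $\alpha_0\in(0,1)$,

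$$\|u\|_{C^{\alpha_0}}\le C\big(\|A_ju\|_2+\|u\|_2\big).\tag{2.6}$$

The second is Nash's estimate $\|e^{-tA_j}f\|_\infty\le C(1+t^{-3/(2q)})\|f\|_q$, see [Ouhabaz 05], Chapter 6. By integration, it gives

$$\|(\varrho+A_j)^{-1}f\|_\infty\le C\varrho^{3/(2q)-1}\|f\|_q\qquad(\varrho\ge1,\ q\ge2).\tag{2.7}$$

For $0<\alpha<\alpha_0$, we also have the interpolation inequalities

$$\|u\|_{C^\alpha}\le C\|u\|_\infty^{1-\alpha/\alpha_0}\|u\|_{C^{\alpha_0}}^{\alpha/\alpha_0},\qquad\|u\|_\infty\le C\|u\|_{V^*}^{\vartheta}\|u\|_{C^\alpha}^{1-\vartheta},\quad\vartheta=\frac\alpha{\alpha+5/2}.\tag{2.8}$$

The second follows by comparing $u(x)$ with a smooth average over a small ball near $x$.

If $Av=f\in L^2$, then $A_i(v+Ev)=f$ and $A_eEv=-f$. Therefore (2.6) holds for $A$ as well. Combining this with $\|Ae^{-tA}f\|_2\le\|f\|_2/t$ and (2.8), we obtain for every $\alpha<\alpha_0$ a number $\vartheta'<1$ with

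$$\|e^{-tA}f\|_{C^\alpha}\le C\,t^{-\vartheta'}\|f\|_2\qquad(0<t\le T).\tag{2.9}$$

This estimate does not apply to (2.3), since in general $Bg$ belongs only to $V^*$.

## 3. Regularity of the transmembrane potential.

### a) Statement of the theorem.

**Theorem 3.1. (Sufficiency of (1.7))** *Let Assumptions 2.1. hold, and let $I_e\in\mathcal S^\beta$ with $0\le\beta\le1$. Let $0<\tau<T$.*

1) *If $1\le q\le\infty$ and $\beta+3/(2q)\ge\beta_*$, then $\Phi_{tr}\in L^\infty[(\tau,T),L^q(\Omega)]$.*

2) *If $\beta\ge\beta_*$, then $\Phi_{tr}$ is Hölder continuous on $\overline\Omega\times[\tau,T]$, with an exponent depending only on $\Omega$, $\mu_1$ and $\mu_2$.*

### b) Construction of test functions.

For a map $\Theta\colon\mathbb C^2\to\mathbb C$ which is $C^1$ in the real sense and for $X,Y\in\mathbb C^3$, let $d\Theta(X,Y)\in\mathbb C^3$ be the differential at $(z,w)$, applied to the pairs $(X_k,Y_k)$.

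**Lemma 3.2.** *There are $p>p_*$, $\theta\in(\pi/2,\pi)$, $c>0$ and $C^1$-maps $\Theta_i,\Theta_e\colon\mathbb C^2\to\mathbb C$, positively homogeneous of degree $p-1$, all depending only on $\mu_1$ and $\mu_2$, such that*

$$\operatorname{Re}\big(M_iX\cdot d\Theta_i(X,Y)+M_eY\cdot d\Theta_e(X,Y)\big)\ge c\big(|z|^{p-2}|X|^2+|w|^{p-2}|Y|^2\big);\tag{3.1}$$

$$\operatorname{Re}\big(e^{\mathrm i\theta}(z-w)(\Theta_i-\Theta_e)(z,w)\big)\ge0\tag{3.2}$$

*for all $z,w\in\mathbb C$, $X,Y\in\mathbb C^3$ and all real symmetric $M_i$, $M_e$ with eigenvalues in $[\mu_1,\mu_2]$.*

**Proof.** • **Step 1.** *Definition of the maps.* For $p\in[p_*,7]$, put $F(z)=|z|^{p-2}\bar z$. For $z\ne0$ and $X\in\mathbb C$, differentiation gives

$$X\,dF(z)X=|z|^p\,\mathfrak q_p(X/z),\qquad\mathfrak q_p(\xi)=(p-1)\xi_1^2+\xi_2^2+\mathrm i(p-2)\xi_1\xi_2,\tag{3.3}$$

where $\xi=\xi_1+\mathrm i\xi_2$. Expressions of this kind are read as zero at $z=0$. Let $\ell_\pm(\xi)=(1+\sqrt2)\xi_1\pm\xi_2$. Since $p_*-1=(1+\sqrt2)^2$ and $p_*-2=2(1+\sqrt2)$, we have

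$$\operatorname{Re}\big((1\mp\mathrm i)\,\mathfrak q_{p_*}(\xi)\big)=\ell_\pm(\xi)^2.\tag{3.4}$$

Given $\delta\in(0,1)$, choose $\delta'\in(0,\delta)$ and a smooth $\chi\colon[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,\delta']$, $\chi=0$ on $[\delta,\infty)$ and $|t\chi'(t)|\le\delta$. This is possible because $1/t$ is not integrable at $0$. The number $c_0=-1-(1+\sqrt2)\,\mathrm i$ satisfies $\operatorname{Re}(\mathrm ic_0\xi)=\ell_+(\xi)$. With the principal logarithm $\zeta=\log(z/w)$ and $0<\eta\le1/8$, define

$$\Theta_e=(1-\mathrm i+\eta)F(w),\qquad\Theta_i=(1-\mathrm i+\eta)F(z)+4\eta\,c_0F(z)\,\chi(|\zeta|)\,\ell_+(\zeta).$$

The last term is set to zero unless $zw\neq0$ and $|\zeta|<\delta$. Both maps are $C^1$ away from the origin and, by homogeneity, also at the origin.

Steps 2 and 3 impose only smallness conditions: first on $\delta$, then on $\eta$, and finally on $p-p_*$ and $\theta-\pi/2$.

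• **Step 2.** *Proof of (3.1).* With $\ell_+$ acting componentwise, put

$$\mathcal E=|z|^{p-2}|X|^2+|w|^{p-2}|Y|^2,\qquad\mathcal D=|z|^p|\ell_+(X/z)|^2+|w|^p|\ell_+(Y/w)|^2.$$

Diagonalize $M_i$ and $M_e$ by real orthogonal matrices. By (3.3) and (3.4), the terms with the factor $1-\mathrm i+\eta$ contribute at least $\mu_1(\mathcal D+\eta\mathcal E)-C(p-p_*)\mathcal E$.

In the remaining term, $|z|$ and $|w|$ are comparable, $d\zeta=X/z-Y/w$, and

$$d\big(F\chi\ell_+(\zeta)\big)=F\chi\,\ell_+(d\zeta)+\chi\ell_+(\zeta)\,dF+F\chi'\ell_+(\zeta)\,d|\zeta|.$$

Both $\chi\ell_+(\zeta)$ and $\chi'\ell_+(\zeta)$ are bounded by $C\delta$. Hence this term contributes at most $C\eta(\sqrt{\mathcal{DE}}+\delta\mathcal E)$ in modulus. By Young's inequality, the left-hand side of (3.1) is at least

$$\big(\mu_1\eta-C\eta\delta-C\eta^2-C(p-p_*)\big)\,\mathcal E,$$

where $C$ depends only on $\mu_1$ and $\mu_2$. The bracket is positive when the parameters are chosen in the stated order.

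• **Step 3.** *Proof of (3.2).* Let $z\ne w$ and $N=\max(|z|,|w|)^{p-2}|z-w|^2$. We first take $p=p_*$ and $\theta=\pi/2$. With $z_t=w+t(z-w)$, we have

$$k:=(z-w)\big(F(z)-F(w)\big)=\int_0^1|z_t|^p\,\mathfrak q_p\Big(\frac{z-w}{z_t}\Big)dt.$$

Consequently, $|\operatorname{Im}k|\le3N$ and

$$k_1:=\frac{\operatorname{Re}((1+\mathrm i)k)}N=\frac1N\int_0^1|z_t|^p\,\ell_-\Big(\frac{z-w}{z_t}\Big)^2dt.$$

For $z_t\neq0$, the number $\ell_-((z-w)/z_t)$ is a positive multiple of $\ell_+(t+w/(z-w))$, which vanishes for at most one $t$. Thus $k_1$ is positive. It is also continuous and homogeneous of degree zero. By compactness, $k_1\ge c(\delta')>0$ outside the set $\{zw\ne0,\ |\zeta|<\delta'\}$.

The left-hand side of (3.2), divided by $N$, equals

$$k_1-\eta\,\frac{\operatorname{Im}k}N+4\eta\chi\,k_2,\qquad k_2=\frac{|z|^p\,\ell_+(1-e^{-\zeta})\,\ell_+(\zeta)}N.\tag{3.5}$$

As $\zeta\to0$, we have $(z-w)/z_t=\zeta+O(|\zeta|^2)$ and $N=|z|^p|\zeta|^2(1+O(|\zeta|))$. Hence

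$$k_1+k_2=\frac{\ell_-(\zeta)^2+\ell_+(\zeta)^2}{|\zeta|^2}+O(|\zeta|)\ge2-C|\zeta|.$$

For small $\delta$, therefore, $k_1+k_2\ge1$ wherever $\chi\ne0$, and (3.5) is at least $k_1/2+4\eta\chi-3\eta$. This is at least $\eta$ where $\chi=1$. It is at least $\eta$ elsewhere if $8\eta\le c(\delta')$.

Finally, the left-hand side of (3.2), divided by $N$, is continuous in $(p,\theta)$, uniformly in $z\neq w$. Indeed, for $\max(|z|,|w|)=1$, the exponent enters only through the coefficients of $\mathfrak q_p$ and through powers $r^{p-2}$ with $0\le r\le1$. So (3.2) persists for $p>p_*$ and $\theta>\pi/2$ close to these values. ■

### c) Estimates for the linear response.

In this subsection, $\mathrm X$ denotes either $L^q(\Omega)$, where $\beta+3/(2q)\ge\beta_*$, or $C^\alpha$, where $\beta\ge\beta_*$ and $\alpha=\alpha(\Omega,\mu_1,\mu_2)\in(0,\alpha_0)$ is sufficiently small.

**Proposition 3.3.** *There is $\sigma\in[-1/2,\beta)$ such that*

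$$\|\mathcal K(t)g\|_{\mathrm X}\le C\,t^{-1-\sigma}e^{-ct}\|g\|_2\qquad\forall\,t>0\quad\forall\,g\in L^2_0.\tag{3.6}$$

**Proof.** • **Step 1.** *A bound in $L^{3p}$.* Take $p$, $\theta$ from Lemma 3.2. Let $\arg\lambda=\theta$, let $u$ solve (2.5), and put $v=u_i-u_e$. Testing with $(1,0)$ shows that $u_i$ has mean zero. From (2.4) and the Poincaré inequality, we get

$$\|u_i\|_V+\|u_e\|_V+|\lambda|^{1/2}\|v\|_2\le C\|g\|_2.\tag{3.7}$$

Since $A_iu_i=-\lambda v$ and $A_eu_e=\lambda v+g$, estimate (2.6) yields

$$\|u_j\|_{C^{\alpha_0}}\le C(1+|\lambda|)^{1/2}\|g\|_2.\tag{3.8}$$

In particular, the $u_j$ are bounded, so that $\psi_j=\Theta_j(u_i,u_e)$ belongs to $V$. We insert these functions into (2.5) and take real parts. With $L=\|u_i\|_{3p}+\|u_e\|_{3p}$, Lemma 3.2. gives

$$\sum_j\int_\Omega|u_j|^{p-2}|\nabla u_j|^2\,dx\le C\int_\Omega|g|\,(|u_i|+|u_e|)^{p-1}dx\le C\|g\|_2L^{p-1}.$$

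Likewise, $\|u_j\|_p^p\le C\|u_j\|_2L^{p-1}\le C\|g\|_2L^{p-1}$. Sobolev's inequality for $|u_j|^{p/2}$ now implies $L^p\le C\|g\|_2L^{p-1}$, that is,

$$\|u_j\|_{3p}\le C\|g\|_2.\tag{3.9}$$

• **Step 2.** *A bound in $\mathrm X$.* For $\varrho=|\lambda|\ge1$, we write

$$u_i=(\varrho+A_i)^{-1}(\varrho u_i-\lambda v),\qquad u_e=(\varrho+A_e)^{-1}(\varrho u_e+\lambda v+g).$$

By (2.7) and (3.9),

$$\|u_j\|_\infty\le C|\lambda|^{1/(2p)}\|g\|_2.\tag{3.10}$$

Interpolation between (3.7) – (3.10) gives

$$\|\mathcal T(\lambda)g\|_{\mathrm X}\le C(1+|\lambda|)^\sigma\|g\|_2\tag{3.11}$$

with the following exponents. For $q<3p$, we get some $\sigma\in[-1/2,0)$. For $q\ge3p$, we get

$$\sigma=\frac1{2p}-\frac3{2q}<\beta_*-\frac3{2q}\le\beta.$$

For $\mathrm X=C^\alpha$, we get $\sigma=(1-\alpha/\alpha_0)/(2p)+\alpha/(2\alpha_0)$, which is less than $\beta_*$ for small $\alpha$.

For $|\lambda|\le1$, and by passage to the limit for $\lambda=0$, estimate (3.11) follows from (3.8). By conjugation, it also holds for $\arg\lambda=-\theta$.

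• **Step 3.** *Inversion of the Laplace transform.* We have $\mathcal K(t)=\frac1{2\pi\mathrm i}\int e^{\lambda t}\mathcal T(\lambda)\,d\lambda$, the integral being taken along the rays $\arg\lambda=\pm\theta$. Since $\theta>\pi/2$, estimate (3.11) gives (3.6) on bounded time intervals. For large $t$, we use (2.9) and the exponential decay of $e^{-tA}$ on $L^2_0$. ■

**Corollary 3.4.** *If $I_e\in\mathcal S^\beta$, then the linear response $z$ belongs to $L^\infty[(\tau,T),\mathrm X]$ for every $\tau>0$. For $\beta=0$, one may take $\tau=0$.*

**Proof.** For $\beta=0$, we have $\sigma<0$, so the kernel in (2.3) is integrable. For $\beta>0$, extend $I_e$ by zero to negative times. Since $\int_0^\infty\mathcal K(s)g\,ds=\mathcal T(0)g$ in $L^2$, we have

$$z(t)=\mathcal T(0)I_e(t)+\int_0^\infty\mathcal K(s)\big(I_e(t-s)-I_e(t)\big)\,ds.\tag{3.12}$$

For $t\ge\tau$ and all $s>0$, it holds that $\|I_e(t-s)-I_e(t)\|_2\le C_\tau s^\beta$. The claim follows from (3.6) and $\sigma<\beta$. ■

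### d) The nonlinear remainder; proof of the theorem.

**Proposition 3.5.** *Let Assumptions 2.1. hold, and let $I_e\in\mathcal S^0$. Then $y=\Phi_{tr}-z$ belongs to $L^\infty[(\tau,T),C^\alpha]$ for all $\tau>0$ and $\alpha<\alpha_0$. Moreover,*

$$W\in L^\infty[(0,T),L^3],\qquad\Phi_{tr}\in L^\infty[(\tau,T),L^6],\qquad I_{ion}(\Phi_{tr},W)\in L^\infty[(\tau,T),L^2].\tag{3.13}$$

*If $\Phi_0\in V$, then (3.13) holds with $\tau=0$.*

**Proof.** Since $\Phi_{tr}\in L^2[(0,T),L^6]$, variation of constants in (1.3) gives the claim for $W$. By Corollary 3.4., $z\in L^\infty[(0,T),L^6]$. Expanding the ionic current around $z$, we obtain

$$\partial_ty+Ay+by^3+m\,y=-I_{ion}(z,W)\tag{3.14}$$

with $|m|\le C\big(|y|(1+|z|)+1+z^2+|W|\big)$. Thus $m\in L^2[(0,T),L^3]$, and the right-hand side belongs to $L^\infty[(0,T),L^2]$.

Choose $t_1\in[0,\tau)$ with $y(t_1)\in V$, taking $t_1=0$ if $\Phi_0\in V$. We regard $m$ and the right-hand side as given, and solve (3.14) on $(t_1,T)$ with initial value $y(t_1)$ by Galerkin's method, using the eigenfunctions of $A$. For an approximate solution $\tilde y$, put

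$$\mathcal E=\tfrac12\|\tilde y\|_2^2+\tfrac12\langle A\tilde y,\tilde y\rangle+\tfrac b4\|\tilde y\|_4^4.$$

Testing with $\partial_t\tilde y$ and using $\|m\tilde y\|_2\le C\|m\|_3\|\tilde y\|_V$, we find

$$\tfrac12\|\partial_t\tilde y\|_2^2+\frac{d\mathcal E}{dt}\le C(1+\|m\|_3^2)\,\mathcal E+C.$$

Gronwall's inequality and compactness yield a solution $\tilde y\in L^\infty[(t_1,T),V]\cap W^{1,2}[(t_1,T),L^2]$. By monotonicity of the cubic term, the difference $d=y-\tilde y$ satisfies

$$\frac12\frac d{dt}\|d\|_2^2+\langle Ad,d\rangle\le\|m\|_3\|d\|_2\|d\|_6.$$

By Young's and Gronwall's inequalities, $d=0$. Hence $y\in L^\infty[(t_1,T),V]$, which proves (3.13). Finally, we apply (2.9) to

$$y(t)=e^{-(t-t_1)A}y(t_1)-\int_{t_1}^te^{-(t-s)A}I_{ion}(\Phi_{tr},W)(s)\,ds.\qquad■$$

**Proof of Theorem 3.1.** By Corollary 3.4. and Proposition 3.5., $\Phi_{tr}=y+z$ belongs to $L^\infty[(\tau,T),\mathrm X]$. This proves Part 1). For Part 2), take $\mathrm X=C^\alpha$. By (2.2) and (3.13), $\partial_t\Phi_{tr}\in L^2[(\tau,T),V^*]$, so that $\Phi_{tr}\in C^{1/2}[[\tau,T],V^*]$. The second inequality in (2.8) then gives Hölder continuity in time with values in $L^\infty(\Omega)$. ■

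## 4. Unbounded transmembrane potentials.

### a) Statement of the theorem.

For $\beta=0$, the symbol $(t-t_0)_+^\beta$ denotes the characteristic function of $\{t>t_0\}$.

**Theorem 4.1. (Necessity of (1.7))** *Let $\beta\ge0$ and $1\le q\le\infty$ satisfy $\beta+3/(2q)<\beta_*$. Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain, let $D_{el}$ and $D_*$ be open balls with disjoint closures in $\Omega$, and let $x_*$ be the center of $D_*$. Then there exist*

1) *scalar conductivities $M_j=\sigma_j\,\mathrm{Id}$, bounded above and away from zero, with $\sigma_j\in C^\infty(\overline\Omega\setminus\{x_*\})$ and $\sigma_j=1$ outside $D_*$, and*

2) *a real function $g\in C^\infty(\overline\Omega)$ with mean zero and support in $\overline{D}_{el}$*

*with the following property. For all $t_0\in(0,T)$ and real $c\ne0$, and for all initial values and ionic models in Assumptions 2.1., the stimulus*

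$$I_e(x,t)=c\,(t-t_0)_+^\beta\,g(x),\tag{4.1}$$

*which belongs to $\mathcal S^\beta$, generates a weak solution with*

$$\Phi_{tr}\notin L^\infty[(t_0,t_1),L^q(\Omega)]\quad\text{for every }t_1\in(t_0,T].$$

If $\overline D_{el}\subset\Omega_{con}$ and $|c|$ is small, then (4.1) belongs to $\mathcal C$.

### b) A slowly decaying solution in the whole space.

Put $r=|x|$ and $Y=(x_1+\mathrm ix_2)/r$. We construct a medium in which a compactly supported transmembrane source has a far field of size $r^{\gamma-1}$. This decays more slowly than the field of a point charge in a real conductor.

**Proposition 4.2.** *Let $0<\gamma<2\beta_*$. There exist real, symmetric, bounded and uniformly elliptic matrix functions $M_j^0$ on $\mathbb R^3$, a number $\lambda_0$ with $|\lambda_0|=1$ and $\operatorname{Re}\lambda_0>0$, locally Lipschitz functions $\psi_j$ and a bounded, compactly supported function $f$ such that*

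$$-\operatorname{div}(M_i^0\nabla\psi_i)+\lambda_0(\psi_i-\psi_e)=f,\qquad-\operatorname{div}(M_e^0\nabla\psi_e)-\lambda_0(\psi_i-\psi_e)=-f\quad\text{in }\mathbb R^3.\tag{4.2}$$

*The functions $M_j^0$, $\psi_j$ are smooth for large $r$. On the spheres $r=N$, where $N$ is a large even integer,*

$$\psi_j=N^{\gamma-1}Y,\qquad\frac xr\cdot M_j^0\nabla\psi_j=-b_j^N\,N^{\gamma-2}\,Y\tag{4.3}$$

*with numbers $b_j^N\to b_j$, $\operatorname{Re}b_j>0$.*

**Proof.** • **Step 1.** *Twisted shells.* Let $\mathbf r=x/r$ and $\mathbf t=(-x_2,x_1,0)/r$. For real functions $m_1,m_2,m_3$ of $r$, consider

$$M=m_1\,(\mathbf r+m_2\mathbf t)\otimes(\mathbf r+m_2\mathbf t)+\frac{m_3}2\,(\mathrm{Id}-\mathbf r\otimes\mathbf r).\tag{4.4}$$

This matrix is bounded and uniformly elliptic if the $m_k$ are bounded and $m_1$, $m_3$ are bounded below by a positive number. We have $\mathbf t\cdot\nabla Y=\mathrm iY/r$ and $\Delta Y=-2Y/r^2$, and radial multiples of $\mathbf t$ are divergence-free. Hence, for $U=U(r)$,

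$$\operatorname{div}\big(M\nabla(UY)\big)=\frac1{r^2}\Big(J'+\frac{\mathrm im_2}rJ-m_3U\Big)Y,\qquad J=r^2m_1\Big(U'+\frac{\mathrm im_2}rU\Big).\tag{4.5}$$

The radial component of $M\nabla(UY)$ is $JY/r^2$. The function $P=J\bar U$ satisfies

$$P'=\bar U\Big(J'+\frac{\mathrm im_2}rJ\Big)+\frac{|J|^2}{r^2m_1}.$$

Conversely, let complex functions $U$, $S$, $P$ of $r$ be given such that $P'-r^2S\bar U$ is real. Provided that the denominators do not vanish, the formulas

$$m_1=\frac{\operatorname{Re}P}{r^2|U|^2\operatorname{Re}(U'/U)},\qquad m_2=\frac{\operatorname{Im}P}{rm_1|U|^2}-r\operatorname{Im}\frac{U'}U,\qquad m_3=\frac{P'-r^2S\bar U}{|U|^2}-\frac{|P|^2}{r^2m_1|U|^4}\tag{4.6}$$

define real functions. The first two give $J\bar U=P$, and then the third gives $\operatorname{div}(M\nabla(UY))=SY$. The difficulty is to make $m_1$ and $m_3$ positive.

• **Step 2.** *A periodic profile.* Define the constants

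$$\omega=\sqrt{\gamma(1-\gamma)},\quad\nu=1-\gamma-\mathrm i\omega,\quad\pi_2=\frac{\omega^2}{1-2\gamma},\quad\pi_1=\frac{\omega\pi_2}\gamma,\quad K=(1-2\gamma)\Big(\pi_1+\frac\omega2\Big).$$

Then $|\nu|^2=1-\gamma$ and $\gamma\pi_1=(1-\gamma)\pi_2^2/\pi_1=\omega\pi_2$. Therefore,

$$K-(1-\gamma)\frac{\pi_1^2+\pi_2^2}{\pi_1}=\frac{(1-2\gamma)\,\omega}2-2\omega\pi_2=\frac{\omega\,\big(2(1-2\gamma)^2-1\big)}{2(1-2\gamma)}>0.\tag{4.7}$$

The last inequality is precisely the assumption $\gamma<2\beta_*=(2-\sqrt2)/4$.

Let $s_0$ be the $2$-periodic sawtooth with $s_0(r)=r-1$ on $(0,2)$. Let $s$ be the convolution of $(1-\delta)s_0$ with an even, nonnegative mollifier of width $\delta$. Then $s$ is odd, vanishes at all integers and satisfies $1-s'\ge\delta$. As $\delta\to0$, the probability measures $\frac12(1-s')\,dr$ on $\mathbb R/2\mathbb Z$ converge weakly to the Dirac measure at $0$.

We write $\langle\cdot\rangle$ for the mean over a period. The function $h(r)=\nu\,(s(r)-s(r+1))$ satisfies $h(r+1)=-h(r)$. Let $H$ be its periodic primitive with $\langle H\rangle=0$, and put

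$$\Pi(r)=-\lambda_0H(r)+\frac{K+\lambda_0\langle|h|^2\rangle/2}{1-2\gamma}.\tag{4.8}$$

Let $\delta\to0$ and $\lambda_0\to\mathrm i$. Then $h$ tends boundedly to $-\nu$ on $(0,1)$ and to $\nu$ on $(1,2)$. So $H\to\nu\,(\frac12-\operatorname{dist}(r,2\mathbb Z))$ uniformly, and $\langle|h|^2\rangle\to1-\gamma$. Consequently, $\Pi$ converges uniformly to

$$\pi_1+\mathrm i\pi_2+\big(\omega+\mathrm i(1-\gamma)\big)\operatorname{dist}(r,2\mathbb Z).$$

In view of (4.7), we may fix $\delta>0$ and $\lambda_0$ with $|\lambda_0|=1$, $\operatorname{Re}\lambda_0>0$ such that $\operatorname{Re}\Pi>0$ everywhere and

$$k_0:=K-\Big\langle(1-\gamma)(1-s')\frac{|\Pi|^2}{\operatorname{Re}\Pi}\Big\rangle>0.$$

The real periodic function $k=k_0+(1-\gamma)(1-s')|\Pi|^2/\operatorname{Re}\Pi$ then has mean $K$.

• **Step 3.** *The solution for large $r$.* Define

$$U_i=r^{\gamma-1}+\nu\,r^{\gamma-2}s(r),\qquad S_i=\lambda_0r^{\gamma-2}h(r),\qquad P_i(r)=-\int_r^\infty\big(\rho^2S_i\bar U_i+\rho^{2\gamma-2}k\big)\,d\rho.$$

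Define $U_e$, $S_e$, $P_e$ in the same way, with the periodic functions $s$, $h$, $k$ shifted by $1$. Then $S_i=\lambda_0(U_i-U_e)=-S_e$, and $P_j'-r^2S_j\bar U_j$ is real.

The integrand of $P_i$ equals

$$\lambda_0\rho^{2\gamma-1}h+\rho^{2\gamma-2}(\lambda_0\bar\nu hs+k),\qquad\text{where}\quad\langle h\rangle=0,\quad\langle\bar\nu hs\rangle=\langle|h|^2\rangle/2.$$

Since $2\gamma<1$, integration by parts shows that the improper integral converges and that

$$P_i(r)=-r^{2\gamma-1}\big(\Pi(r)+O(1/r)\big).$$

Further, $rU_i'/U_i=\gamma-1+\nu s'+O(1/r)$, whose real part is $-(1-\gamma)(1-s')+O(1/r)$. Thus (4.6) gives

$$m_1=\frac{\operatorname{Re}\Pi}{(1-\gamma)(1-s')}+O(1/r),\qquad m_2=O(1),\qquad m_3=k_0+O(1/r).$$

The same holds for the index $e$, with shifted periodic functions. So there is $r_0$ such that (4.4) and (4.6) define bounded, uniformly elliptic $M_j^0$ for $r\ge r_0$. There the functions $\psi_j=U_jY$ satisfy (4.2) with $f=0$. Since $s$ vanishes at the integers and $J_j=P_j/\bar U_j$, we get (4.3) with $b_i=\Pi(0)$ and $b_e=\Pi(1)$.

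• **Step 4.** *The core.* For $r<r_0$, take $(m_1,m_2,m_3)=(1,0,2)$ in $M_i^0$ and $(1,0,1)$ in $M_e^0$. For a smooth complex function $Z$ on $[0,r_0]$ which vanishes near $0$, put

$$U_i=(r^2Z')'-Z,\qquad U_e=Z-U_i,\qquad\psi_j=U_jY.$$

Then $(r^2Z')'-2U_i-U_e=0$. By (4.5), this means $\sum_j\operatorname{div}(M_j^0\nabla\psi_j)=0$.

The values $Z(r_0),\dots,Z'''(r_0)$ can be chosen so as to prescribe $U_i$, $U_e$, $U_i'$, $U_e'$ at $r_0$ arbitrarily. We choose them such that $U_j$ and $J_j$ are continuous at $r_0$. Then (4.2) holds in $\mathbb R^3$ if $f$ is defined by its first equation. This $f$ is bounded and vanishes for $r>r_0$. ■

### c) Insertion into a bounded domain.

By reciprocity, the slow decay in Proposition 4.2. turns into amplification of a distant stimulus. We have to show that the field is not lost when the medium is cut off at a finite radius.

**Proposition 4.3.** *Let $M_i$, $M_e$ satisfy Assumption 2.1., 2), and let $D=\{|x-x_0|<\rho\}$ have its closure in $\Omega$. Suppose that $M_i=M_e=\mathrm{Id}$ on a connected open set $O\subset\Omega\setminus\overline D$ which contains $D_{el}$ and a shell $\Sigma=\{\rho<|x-x_0|<\rho'\}$. For even $N$, replace $M_j$ in $D$ by $M_j^0(N(x-x_0)/\rho)$, and let $\mathcal T^N$ be the corresponding transfer operator. Put $\lambda^N=\lambda_0N^2/\rho^2$. Then there are $c>0$ and a real $g\in C_0^\infty(D_{el})$ with mean zero such that*

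$$\|\mathcal T^N(\lambda^N)g\|_q\ge c\,|\lambda^N|^{\gamma/2-3/(2q)}\quad\text{for infinitely many }N.\tag{4.9}$$

**Proof.** • **Step 1.** *The reciprocal field.* We may assume $x_0=0$. Let $\mathfrak a^N$ be the form $\mathfrak a_{\lambda^N}$ with the new conductivities. Outside $D$, let $\tilde Y$ be the product of $Y$ with a smooth radial cutoff which equals $1$ on $\partial D$ and vanishes for $r\ge(\rho+\rho')/2$. Put

$$\Psi_j^N=\begin{cases}N^{1-\gamma}\psi_j(Nx/\rho)&\text{in }D,\\ \tilde Y&\text{in }\Omega\setminus D,\end{cases}\qquad f^N=\rho^{-2}N^{3-\gamma}f(Nx/\rho).$$

For large $N$, (4.3) shows that $\Psi_j^N\in V$. Green's formula in $D$ gives

$$\mathfrak a^N(\Psi^N,\xi)=\int_\Omega f^N(\xi_i-\xi_e)\,dx+L^N(\xi),\qquad L^N(\xi)=\sum_j\Big(\int_\Sigma\nabla\tilde Y\cdot\nabla\xi_j\,dx-\frac{b_j^N}\rho\int_{\partial D}Y\xi_j\,dS\Big).$$

Since $\int_{\partial D}Y\,dS=0$, we have $|L^N(\xi)|\le C\sum_j\|\nabla\xi_j\|_2$. Let $d^N$ solve $\mathfrak a^N(d^N,\cdot)=L^N$, and put $\phi^N=\Psi^N-d^N$. Then

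$$\mathfrak a^N(\phi^N,\xi)=\int_\Omega f^N(\xi_i-\xi_e)\,dx\quad\forall\,\xi\in V\times V.\tag{4.10}$$

By (2.4), the $d_j^N$ are bounded in $V$, and $\|d_i^N-d_e^N\|_2\le C/N$. Along a subsequence, $d_i^N$ and $d_e^N$ converge weakly in $V$ to a common limit $d$. Taking $\xi_i=\xi_e\in C_0^\infty(O)$ in (4.10), we see that $\phi=\tilde Y-d$ is harmonic in $O$.

• **Step 2.** *The function $\phi$ is not constant in $O$.* Since $\operatorname{Re}\lambda^N>0$, we have

$$\sum_j\int_\Sigma|\nabla d_j^N|^2\,dx\le\operatorname{Re}\mathfrak a^N\big(d^N,\overline{d^N}\big)=\operatorname{Re}L^N\big(\overline{d^N}\big).$$

If $\phi$ were constant, then $d$ and $\tilde Y$ would differ by a constant on $\Sigma$. Passing to the limit, we would get

$$2\int_\Sigma|\nabla\tilde Y|^2dx\le2\int_\Sigma|\nabla\tilde Y|^2dx-\frac{\operatorname{Re}(b_i+b_e)}\rho\int_{\partial D}|Y|^2dS,$$

which contradicts $\operatorname{Re}b_j>0$.

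• **Step 3.** *Reciprocity.* By unique continuation, $\phi$ is not constant on $D_{el}$. Hence there is a real $g\in C_0^\infty(D_{el})$ with mean zero and $\int g\phi\,dx\ne0$. Insert the solution of (2.5) into (4.10). By symmetry of $\mathfrak a^N$,

$$\int_\Omega f^N\,\mathcal T^N(\lambda^N)g\,dx=\int_\Omega g\,\phi_e^N\,dx\longrightarrow\int_\Omega g\,\phi\,dx\neq0.$$

With the conjugate exponent $q'$, we have $\|f^N\|_{q'}=CN^{3/q-\gamma}$. Hölder's inequality gives (4.9). ■

### d) Proof of the theorem.

We use the following result of [Marino/Spagnolo 69]. For given ellipticity bounds, there are $0<\mu_1'\le1\le\mu_2'$ such that every symmetric matrix function $M$ with the given bounds on a ball $D$ is the $G$-limit of scalar conductivities $M^n$ with values in $[\mu_1',\mu_2']$. By [Jikov/Kozlov/Oleinik 94], Chapter 5, $G$-convergence implies convergence of the fluxes: if $u^n\rightharpoonup u$ in $W^{1,2}(D)$ and $\operatorname{div}(M^n\nabla u^n)$ converges in $L^2(D)$, then $M^n\nabla u^n\rightharpoonup M\nabla u$ in $L^2(D)$.

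**Proof of Theorem 4.1.** Fix $\gamma$ with $\beta+3/(2q)<\gamma/2<\beta_*$. Take $\mu_1'$, $\mu_2'$ corresponding to the bounds of the $M_j^0$ in Proposition 4.2.

• **Step 1.** *Lower semicontinuity.* Let conductivities $M_j^n$ have common ellipticity bounds. Suppose that they converge to $M_j$ almost everywhere, or that they $G$-converge to $M_j$ in a ball and equal $M_j$ outside it. For fixed $\lambda$ and $g$, the solutions of (2.5) are bounded in $V\times V$. Along a weakly convergent subsequence, $u_i^n-u_e^n$ converges in $L^2$, so the fluxes converge weakly to those of the limit. Thus the limit solves (2.5) for $M_i$, $M_e$. Consequently, $\|\mathcal T(\lambda)g\|_q$ is sequentially lower semicontinuous under both kinds of convergence.

• **Step 2.** *A sequence of amplifiers.* We construct inductively:

- balls $D_n$ with pairwise disjoint closures in $D_*\setminus\{x_*\}$;
- functions $\sigma_j^n\in C^\infty(\overline\Omega)$ with values in $[\mu_1',\mu_2']$ which equal $1$ outside $D_1\cup\dots\cup D_n$;
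- numbers $\lambda_n\in\lambda_0\cdot[1,\infty)$ and real functions $g_n\in C_0^\infty(D_{el})$ with mean zero.

We require that the transfer operator of $(\sigma_i^n,\sigma_e^n)$ satisfies

$$\|\mathcal T(\lambda_k)g_k\|_q>k\,|\lambda_k|^\beta\,\|g_k\|_{C^k}\qquad(1\le k\le n).\tag{4.11}$$

Start with $\sigma_j^0=1$, and suppose that stage $n$ is complete. By Step 1, there is a ball $D_n'\subset D_*$ around $x_*$, disjoint from $\overline D_1,\dots,\overline D_n$, such that (4.11) survives every modification of the $\sigma_j^n$ within $D_n'$ with values in $[\mu_1',\mu_2']$. We take the balls $D_n'$ nested, with radii tending to zero.

Choose $D_{n+1}$ with closure in $D_n'\setminus\{x_*\}$. Proposition 4.3. applies with $D=D_{n+1}$ and $O=\Omega\setminus(\overline D_1\cup\dots\cup\overline D_{n+1})$. Since $\gamma/2-3/(2q)>\beta$, it provides $\lambda_{n+1}$, $g_{n+1}$ and anisotropic conductivities in $D_{n+1}$ for which the inequality (4.11) with $k=n+1$ holds.

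By Step 1 and the theorem of Marino and Spagnolo, this strict inequality is preserved when we pass to suitable scalar conductivities in $D_{n+1}$ with values in $[\mu_1',\mu_2']$. It is preserved again when we approximate these almost everywhere by smooth functions with the same bounds which equal $1$ near $\partial D_{n+1}$. This defines $\sigma_j^{n+1}$. The inequalities for $k\le n$ remain true by the choice of $D_n'$.

The limits $\sigma_j=\lim\sigma_j^n$ have the properties stated in Part 1) of the theorem. They differ from $\sigma_j^n$ only within $D_n'$, so they satisfy (4.11) for all $k$.

• **Step 3.** *A single electrode profile.* Consider the Fréchet space of real $C^\infty$-functions with mean zero and support in $\overline D_{el}$. The operators $|\lambda_k|^{-\beta}\mathcal T(\lambda_k)$ map it continuously into $L^q(\Omega)$. By (4.11), they are not equicontinuous. The Banach-Steinhaus theorem yields $g$ in this space with

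$$\sup_k\ |\lambda_k|^{-\beta}\,\|\mathcal T(\lambda_k)g\|_q=\infty.\tag{4.12}$$

• **Step 4.** *Return to the time domain.* Let $z$ be the linear response on $(0,\infty)$ to the stimulus $t^\beta g$. For all $s,t>0$, we have $|(t-s)_+^\beta-t^\beta|\le t^{\beta-1}s$. By Proposition 3.3., $\int_0^\infty s\,\|\mathcal K(s)g\|_\infty\,ds<\infty$. Hence (3.12) gives

$$\|z(t)\|_\infty\le C(t^\beta+t^{\beta-1}).$$

Suppose that $z\in L^\infty[(0,\tau),L^q]$ for some $\tau>0$. Then $\|z(t)\|_q\le C(1+t)$ for almost all $t>0$. On the other hand,

$$\int_0^\infty e^{-\lambda_kt}z(t)\,dt=\Gamma(1+\beta)\,\lambda_k^{-1-\beta}\,\mathcal T(\lambda_k)g.$$

Since $\operatorname{Re}\lambda_k=|\lambda_k|\operatorname{Re}\lambda_0$ and $|\lambda_k|\ge1$, the left-hand side has $L^q$-norm at most $C/|\lambda_k|$. This contradicts (4.12).

The linear response to (4.1) equals $c\,z(t-t_0)$ for $t>t_0$. By Proposition 3.5., it differs from $\Phi_{tr}$ by a bounded function on $\Omega\times(t_0,T)$. The theorem follows. ■

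**Remarks.** 1) The proof of Theorem 3.1. uses only that $\beta+3/(2q)>1/(2p)$, where $p>p_*$ depends on the ellipticity bounds. So the ellipticity ratio in Theorem 4.1. must grow as $(\beta,q)$ approaches the critical line. The theorem shows what Assumptions 2.1. permit. It makes no claim about conductivities measured in real tissue.

2) The ionic model enters both theorems only through the property $I_{ion}\in L^\infty[(\tau,T),L^2]$ for all $\tau>0$. Both therefore hold for weak solutions of any model with this property. Examples are passive membranes and all models in which $|I_{ion}|\le C(1+|\Phi_{tr}|)$ along solutions.

3) If $M_e$ is a constant multiple of $M_i$, then $Bg$ is a multiple of $g$, and (2.9) gives Hölder continuity for every stimulus in $\mathcal S^0$. The monodomain approximation thus cannot reproduce the effect in Theorem 4.1.

## 5. Consequences for the optimal control problem.

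### a) Statement of the theorem.

By Theorem 4.1., the control-to-state map of (P) need not take its values in $L^\infty(\Omega\times(\tau,T))$, however small $R$ is. We now show that minimizers have enough regularity in time for Theorem 3.1., 2) to apply. Global minimizers exist by [Kunisch/Wagner 13], Theorem 3.4.

**Theorem 5.1. (Regularity of minimizers)** *Let Assumptions 2.1. hold, and let $\mu>0$, $\Phi_0\in V$ and $\Phi_d\in L^\infty[(0,T),L^2]$. Let $\hat I_e\in\mathcal C$ be a local minimizer of* (P) *with respect to the norm of $\mathcal S^0$. Then $\hat I_e\in\mathcal S^{1/2}$, and the corresponding potential $\hat\Phi_{tr}$ is Hölder continuous on $\overline\Omega\times[\tau,T]$ for every $\tau>0$.*

### b) Proof of the theorem.

**Proof of Theorem 5.1.** • **Step 1.** *Regularity of the adjoint state.* Let $c_1=\partial I_{ion}/\partial\varphi$, $c_2=\partial I_{ion}/\partial w$ and $c_3=\partial G/\partial\varphi$ be evaluated at $(\hat\Phi_{tr},\hat W)$. By (3.13), $c_1\in L^\infty[(0,T),L^3]$ and $c_2,c_3\in L^\infty[(0,T),L^6]$. The form of the adjoint system

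$$-\partial_tP_1+AP_1+c_1P_1+c_3P_3=\Phi_d-\hat\Phi_{tr},\qquad-\partial_tP_3+\varepsilon P_3+c_2P_1=0,\qquad P_1(T)=P_3(T)=0$$

is therefore bounded on $V\times L^2$ and satisfies Gårding's inequality. So the system has a solution with $P_1\in L^2[(0,T),V]$.

The second equation gives $P_3\in L^\infty[(0,T),L^3]$. Then $-\partial_tP_1+AP_1\in L^2(\Omega_T)$, which implies $P_1\in L^\infty[(0,T),V]$. This in turn yields $-\partial_tP_1+AP_1\in L^\infty[(0,T),L^2]$. For $0<t\le T$, the spectral theorem gives

$$\|e^{-tA}f\|_V\le Ct^{-1/2}\|f\|_2,\qquad\|(e^{-(t+h)A}-e^{-tA})f\|_V\le Ch\,t^{-3/2}\|f\|_2.$$

By Duhamel's formula, $P_1$ and $P_2=EP_1$ belong to $C^{1/2}[[0,T],V]$.

• **Step 2.** *The variational inequality.* We verify the optimality condition of [Kunisch/Wagner 13] under the present assumptions. For $I_e\in\mathcal C$ and $0<s\le1$, write the state belonging to $\hat I_e+s(I_e-\hat I_e)$ as $(\hat\Phi_{tr}+sv,\hat W+sw)$. By Theorem 2.2., $v$ is bounded in $C^0[[0,T],L^2]\cap L^2[(0,T),V]$ and $w$ in $C^0[[0,T],L^2]$, uniformly in $s$. These functions vanish at $t=0$ and satisfy

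$$\partial_tv+Av+c_1v+c_2w=B(I_e-\hat I_e)+sR_1,\qquad\partial_tw+\varepsilon w+c_3v=sR_2,$$

where $|R_1|\le C\big(v^2(1+|\hat\Phi_{tr}|+|v|)+|vw|\big)$ and $|R_2|\le Cv^2$. Thus $R_1$ is bounded in $L^1[(0,T),L^{6/5}]$ and $R_2$ in $L^1[(0,T),L^3]$. Testing with $(P_1,P_3)$, we obtain

$$\int_{\Omega_T}(\hat\Phi_{tr}-\Phi_d)\,v\,dx\,dt=-\int_{\Omega_T}P_2\,(I_e-\hat I_e)\,dx\,dt+O(s).$$

Letting $s\to0$ in the difference quotient of the objective, we arrive at

$$\int_{\Omega_T}(\mu\hat I_e-P_2)(I_e-\hat I_e)\,dx\,dt\ge0\quad\forall\,I_e\in\mathcal C.\tag{5.1}$$

• **Step 3.** *Conclusion.* The time-independent elements of $\mathcal C$ form a convex, weakly compact set $\mathcal C_0\subset L^2_0(\Omega)$. In (5.1), take $I_e$ equal to an element of $\mathcal C_0$ on a time interval and equal to $\hat I_e$ elsewhere. By Lebesgue's differentiation theorem and the separability of $\mathcal C_0$, the function $\hat I_e(t)$ is for almost all $t$ the $L^2$-projection of $P_2(t)/\mu$ onto $\mathcal C_0$. The projection is nonexpansive, so $\hat I_e\in\mathcal S^{1/2}$. Since $1/2>\beta_*$, Theorem 3.1., 2) completes the proof. ■

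## References.

1. [Auscher 96] Auscher, P.: *Regularity theorems and heat kernel for elliptic operators.* J. London Math. Soc. **54** (1996), 284 – 296
2. [Auscher/Egert/Kosmala 26] Auscher, P.; Egert, M.; Kosmala, B. W.: *Singular solutions to parabolic equations in one space dimension.* arXiv:2609.17351
3. [Bourgault/Coudière/Pierre 09] Bourgault, Y.; Coudière, Y.; Pierre, C.: *Existence and uniqueness of the solution for the bidomain model used in cardiac electrophysiology.* Nonlinear Analysis: Real World Appl. **10** (2009), 458 – 482
4. [Carbonaro/Dragičević 20] Carbonaro, A.; Dragičević, O.: *Convexity of power functions and bilinear embedding for divergence-form operators with complex coefficients.* J. Eur. Math. Soc. **22** (2020), 3175 – 3221
5. [Cialdea/Maz'ya 05] Cialdea, A.; Maz'ya, V.: *Criterion for the $L^p$-dissipativity of second order differential operators with complex coefficients.* J. Math. Pures Appl. **84** (2005), 1067 – 1100
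6. [Dindoš/Pipher 19] Dindoš, M.; Pipher, J.: *Regularity theory for solutions to second order elliptic operators with complex coefficients and the $L^p$ Dirichlet problem.* Adv. Math. **341** (2019), 255 – 298
7. [Egert 20] Egert, M.: *On $p$-elliptic divergence form operators and holomorphic semigroups.* J. Evol. Equ. **20** (2020), 705 – 724
8. [Epstein 51] Epstein, H.: *Synthesis of passive RC networks with gains greater than unity.* Proc. IRE **39** (1951), 833 – 835
9. [Frehse 08] Frehse, J.: *An irregular complex valued solution to a scalar uniformly elliptic equation.* Calc. Var. Partial Differential Equations **33** (2008), 263 – 266
10. [Giga/Kajiwara 18] Giga, Y.; Kajiwara, N.: *On a resolvent estimate for bidomain operators and its applications.* J. Math. Anal. Appl. **459** (2018), 528 – 555
11. [Hieber/Prüss 20] Hieber, M.; Prüss, J.: *Bounded $H^\infty$-calculus for a class of nonlocal operators: the bidomain operator in the $L_q$-setting.* Math. Ann. **378** (2020), 1095 – 1127
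12. [Jikov/Kozlov/Oleinik 94] Jikov, V. V.; Kozlov, S. M.; Oleinik, O. A.: *Homogenization of Differential Operators and Integral Functionals.* Springer; Berlin 1994
13. [Kim 08] Kim, S.: *Gaussian estimates for fundamental solutions of second order parabolic systems with time-independent coefficients.* Trans. Amer. Math. Soc. **360** (2008), 6031 – 6043
14. [Kunisch/Wagner 13] Kunisch, K.; Wagner, M.: *Optimal control of the bidomain system (III): Existence of minimizers and first-order optimality conditions.* ESAIM: M2AN **47** (2013), 1077 – 1106. Cited according to SFB-Report No. 2011–031, Graz
15. [Kunisch/Wagner 14] Kunisch, K.; Wagner, M.: *Optimal control of the bidomain system (IV): Corrected proofs of the stability and regularity theorems.* arXiv:1409.6904
16. [Marino/Spagnolo 69] Marino, A.; Spagnolo, S.: *Un tipo di approssimazione dell'operatore $\sum D_i(a_{ij}(x)D_j)$ con operatori $\sum D_j(\beta(x)D_j)$.* Ann. Scuola Norm. Sup. Pisa **23** (1969), 657 – 673
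17. [Mooney 18] Mooney, C.: *Singularities of complex-valued solutions to linear parabolic equations.* arXiv:1805.02419
18. [Nittka 11] Nittka, R.: *Regularity of solutions of linear second order elliptic and parabolic boundary value problems on Lipschitz domains.* J. Differential Equations **251** (2011), 860 – 880
19. [Ouhabaz 05] Ouhabaz, E. M.: *Analysis of Heat Equations on Domains.* Princeton University Press; Princeton 2005
20. [Veneroni 09] Veneroni, M.: *Reaction-diffusion systems for the macroscopic bidomain model of the cardiac electric field.* Nonlinear Analysis: Real World Appl. **10** (2009), 849 – 868
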